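# Balancing Scores for Latent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal balancing removes spurious correlations by matching training examples on the propensity score of a latent covariate. Its theory treats the covariate as observed, while its algorithm infers the covariate from the noisy input and the label. We ask which inferred scores make the matching valid, and we characterize them by Blackwell dominance. A deterministic balancing score exists only when all classes are equally informative about the spurious correlation. A coarsest score always exists for two classes. For more classes, in all linear Gaussian models and in nonlinear models in general position, it exists only when one class is at least as informative as every other. Exact matching is nevertheless possible: under strict overlap, a randomized score with one value per class balances exactly. For arbitrary mechanisms with $m$ classes, we determine the sample size needed for exact matching up to a factor of order $m\log m$ and a factor of two in the failure probability. The factor $m\log m$ cannot be removed.

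## 1 Introduction

Classifiers often exploit features, such as color or background, whose correlation with the label changes between environments. Wang et al. (2023) address this problem by modifying the mini-batch sampler. They model an input as $X=\mathbf f(Y,Z)+\epsilon$, learn the latent covariate $Z$ with a variational autoencoder, and match each example with examples of other labels that have the same balancing score.

Their sampler rests on the theorem of Rosenbaum & Rubin (1983): a function $b(Z)$ is a balancing score exactly when it is finer than the propensity score. However, the sampler never sees $Z$. It computes its score from $(X,Y)$, so the noise that perturbs the score is also part of the input being selected. This can change the result completely. Even with a perfectly learned model, matching on the posterior mean of $Z$ can reverse the spurious correlation and enlarge it (Section 4).

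In this paper, we ask what replaces the Rosenbaum–Rubin theorem in this setting. Which scores computed from $(X,Y)$ are balancing, is there a coarsest one, and how much data does matching on them require?

Our contributions are as follows: (1) we characterize the balancing scores and determine when one can be deterministic; (2) we prove that, for three or more classes in Gaussian or general-position models, a coarsest score exists only in the trivial case; (3) we construct an $m$-valued balancing score with optimal overlap, which replaces nearest-neighbor search by a table lookup; (4) we bound the sample size for exact matching from both sides, with no explicit dependence on the dimension of $X$ or $Z$.

## 2 Preliminaries

**Problem Setting.** Matching takes place within an environment, so we fix one. The label $Y\in[m]=\{1,\dots,m\}$ has probabilities $\pi_i>0$. Given $Y=i$, the covariate has law $\nu_i$, and the $\nu_i$ are mutually absolutely continuous. The noise is independent of $(Y,Z)$ and has density $p_\epsilon>0$. We take the model as known. Let $P_{k|i}$ be the law with density

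$$p_{k|i}(x)=\int p_\epsilon(x-\mathbf f(k,z))\,\nu_i(dz).$$

It describes a class-$k$ input generated from the covariate of a class-$i$ example. An oracle that matches on the true $Z$ returns this law when a class-$i$ anchor requests a class-$k$ match.

**Experiments in the Sense of Blackwell.** An *experiment* is a tuple $\mathcal Q=(Q_1,\dots,Q_m)$ of probability laws on a standard Borel space. It has *overlap* if they are mutually absolutely continuous. We say that $\mathcal Q$ *dominates* $\mathcal P$, written $\mathcal Q\succeq\mathcal P$, if a single Markov kernel $G$ satisfies $Q_iG=P_i$ for all $i$. Two experiments are *equivalent* if each dominates the other.

Each class $k$ defines an experiment

$$\mathcal P_k=(P_{k|1},\dots,P_{k|m}).$$

It records how visible the spurious correlation is in inputs of class $k$. For instance, a large animal hides more of the background than a small one.

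**Inferred Scores.** We allow any procedure that reads the input and the label.

**Definition 2.1.** An **inferred score** is a possibly randomized function $B$ of $(X,Y)$ such that the laws $Q_i$ of $B$ given $Y=i$ form an experiment $\mathcal Q$ with overlap.

Let $D_k(\cdot|b)$ be the law of $X$ given $B=b$ and $Y=k$. In the population, the class-$k$ match of a class-$i$ anchor has law $Q_iD_k$. Overlap makes this law well defined.

**Definition 2.2.** An inferred score is **balancing** if $Q_iD_k=P_{k|i}$ for all $i,k$. It is **coarsest** if, in addition, the experiment of every balancing score dominates $\mathcal Q$.

If $X=Z$ and $B=b(Z)$, balancing reduces to the classical condition $Z\perp Y\mid b(Z)$. In general, matching each anchor with $a\ge1$ other labels chosen uniformly produces the training distribution

$$\hat p(dx,k)=\frac1{a+1}\Big(\pi_kP_{k|k}+\frac a{m-1}\sum_{i\ne k}\pi_i\,Q_iD_k\Big)(dx).$$

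A score is therefore balancing exactly when it yields, for all class proportions, the $(X,Y)$ law of the semi-balanced distribution in Theorem 3.7 of Wang et al. (2023).

## 3 Method

We first classify the balancing scores, then look for a coarsest one, and finally design scores for exact matching. Appendix A contains all proofs.

### 3.1 Classification of Balancing Scores

**Theorem 3.1.** *An experiment $\mathcal Q$ with overlap is the experiment of a balancing score if and only if $\mathcal Q\succeq\mathcal P_k$ for every $k$. In particular, if $\tilde Z$ is drawn from $p(Z|X,Y)$ and $b$ is a classical balancing score, then $b(\tilde Z)$ is balancing.*

The original sampler is thus valid if the exact encoder is *sampled*. To see whether a point estimate could serve instead, define the probability vector $r_k(x)$ by

$$r_{k,i}(x)=\frac{p_{k|i}(x)}{\sum_jp_{k|j}(x)}\ \propto\ \mathbb E\Big[\frac{d\nu_i}{d\nu_k}(Z)\,\Big|\,X=x,\,Y=k\Big].$$

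**Theorem 3.2.** *A deterministic balancing score $b(X,Y)$ exists if and only if $\mathcal P_1,\dots,\mathcal P_m$ are equivalent. In that case $r_Y(X)$ is a coarsest balancing score. In general, every deterministic inferred score satisfies*

$$\max_{i,k}\mathrm{TV}(Q_iD_k,P_{k|i})\ \ge\ \tfrac12\max_{j,k}\big|\mathrm{TV}(P_{j|j},P_{j|k})-\mathrm{TV}(P_{k|j},P_{k|k})\big|.$$

The bound holds for scores of any dimension, so a more expressive deterministic encoder cannot avoid it.

### 3.2 The Coarsest Score

With an observed covariate, the propensity score is coarsest for any number of classes. For a latent covariate, we compare the classes through the testing curves

$$h^{ij}_k(c)=\int\min(p_{k|j},\,c\,p_{k|i})\,dx,\qquad h^{ij}(c)=\min_kh_k^{ij}(c),\qquad c>0.$$

Call $c$ a *crossing* of $(i,j)$ if $h^{ij}(c)<\min(1,c)$ and more than one $k$ attains the minimum.

**Assumption 3.3.** At least one of the following holds.

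- **Linear Gaussian model.** $\nu_i=\mathcal N(\mu_i,\Sigma)$ with $\Sigma$ positive definite, $\mathbf f(k,z)=A_kz+c_k$, and $\epsilon\sim\mathcal N(0,I)$.
- **General position.** There are three labels, numbered $1,2,3$, such that: (1) for every $k$ and $1\le i<j\le3$, the ratio $p_{k|j}/p_{k|i}$ has no atoms under $P_{k|i}$; (2) at each crossing of $(1,2)$, the minimizing curves do not all have the same slope; (3) no crossing of $(1,3)$ is the product of a crossing of $(1,2)$ and a crossing of $(2,3)$.

The first alternative places no rank or genericity conditions on the $A_k$ or the $\mu_i$. The second allows nonlinear mechanisms and arbitrary priors.

**Theorem 3.4.** *If $m=2$, a coarsest balancing score always exists. Its experiment is determined up to equivalence by $\int\min(dQ_2,c\,dQ_1)=h^{12}(c)$. If $m\ge3$ and Assumption 3.3 holds, a coarsest balancing score exists if and only if one of the $\mathcal P_k$ dominates all the others.*

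When no class dominates, the multi-class propensity score therefore has no latent counterpart, even among randomized scores. A score must then be chosen for a specific purpose, and we next choose one for exact matching.

### 3.3 Exact Mini-batch Matching

Define the *overlap level* of a score as the largest $\eta$ such that $Q_i\ge\eta\sum_jQ_j$ for all $i$. Let

$$\eta^*=\min_{k,i}\ \operatorname*{ess\,inf}_x\ r_{k,i}(x)\ \le\ 1/m.$$

This is positive whenever the propensity score of $Z$ is bounded away from zero. If $\eta^*=1/m$, a constant score is balancing.

> **Algorithm 1: Stratified mini-batch sampling.**
> **Input:** training examples, the functions $r_k$, and $\eta\in(0,\eta^*]$ with $\eta<1/m$.
> 1. Give each example $(x,y)$ a stratum $b\in[m]$, drawn with probability
> $$\frac{\big(\eta+(1-m\eta)\mathbf 1\{b=y\}\big)\big(r_{y,b}(x)-\eta\big)}{(1-m\eta)\,r_{y,y}(x)}.$$
> 2. For each anchor, draw $a$ distinct other labels uniformly.
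> 3. For each drawn label, add a uniformly chosen example with that label from the anchor's stratum. If there is none, add any example with that label.

**Theorem 3.5.** *Every balancing score has overlap level at most $\eta^*$. The stratum in Algorithm 1 is a balancing score with overlap level $\eta$. Consequently, a finite-valued balancing score exists if and only if $\eta^*>0$, and then $m$ values attain the optimal level.*

With $N$ independent examples per class, a requested match is missing with probability at most $e^{-\eta N}$.

Gaussian models typically have $\eta^*=0$, so we also need a bound without strict overlap. Call an anchor *fully matched* if every other class contains an example with exactly its score. Let $N(\delta)$ be the smallest number of examples per class for which some balancing score fully matches an anchor of each label with probability at least $1-\delta$. Each match then has a law, averaged over the dataset, within $\delta$ of $P_{k|i}$ in total variation. Define

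$$\Gamma(\delta)=\min\Big\{\Gamma\ge1:\ \max_{k,i}\int\big(p_{k|i}-\Gamma\min_jp_{k|j}\big)_+dx\le\delta\Big\},$$

which is finite by dominated convergence.

**Theorem 3.6.** *For every model and $0<\delta\le1/2$,*

$$\Gamma(\delta)\ \le\ N(\delta)\ \le\ \big\lceil3m\log(4m/\delta)\,\Gamma(\delta/2)\big\rceil.$$

*For every $m\ge8$, there is a model with an injective linear mechanism and Gaussian noise in which $\Gamma(\delta)\le3$ for all $\delta$, while $N(1/72)\ge\frac18(m-6)\log m$.*

## 4 Examples

We illustrate the results in linear Gaussian models, where the calculations are exact.

**The effect of using the posterior mean.** Let $m=2$, $\nu_y=\mathcal N(\mu_y,1)$ with $\mu_1\ne\mu_2$, and $\mathbf f(y,z)=(z/\sigma_y,\,y)$. We call $C=\sigma_YX_1=Z+\sigma_Y\epsilon_1$ the observed color. If $\sigma_1=\sigma_2=\sigma$, the posterior mean of $Z$ is $(C+\sigma^2\mu_Y)/(1+\sigma^2)$. Every pair matched on it satisfies

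$$C^{(1)}-C^{(2)}=-\sigma^2(\mu_1-\mu_2).$$

The color gap between the classes changes sign, and it grows when $\sigma>1$. Matching on $C$, which is equivalent to matching on $r_Y(X)$, removes the gap.

**The effect of unequal noise.** If $\sigma_1<\sigma_2$, Theorem 3.2 excludes every deterministic score. Put $v_y=1+\sigma_y^2$. A coarsest score has $Q_i=\mathcal N(\mu_i,v_1)$. It equals $C$ on class 1, and on class 2 it equals

$$\mu_2+\frac{v_1}{v_2}(C-\mu_2)+\sqrt{v_1(1-v_1/v_2)}\;\xi,\qquad\xi\sim\mathcal N(0,1).$$

The randomization is applied to the class that is already noisier.

**The effect of a third class.** Let $\Sigma=I_2$ and $(\mu_1,\mu_2,\mu_3)=(0,e_1,e_2)$. Let $\mathbf f(k,z)=(M_kz,k)$ with $M_1=\mathrm{diag}(2,1)$, $M_2=\mathrm{diag}(1,2)$ and $M_3=I_2$. Then $\mathcal P_1$ is strictly best at separating labels 1 and 2, while $\mathcal P_2$ is strictly best at separating labels 1 and 3. No class dominates, so no coarsest score exists.

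**The effect of noise on the sample size.** Put

$$J_k=A_k^\top(A_k\Sigma A_k^\top+I)^{-1}A_k,\qquad\Delta^2=\max_{i,j,k}(\mu_i-\mu_j)^\top J_k(\mu_i-\mu_j).$$

Under $P_{k|i}$, each $\log(p_{k|i}/p_{k|j})$ is $\mathcal N(s^2/2,s^2)$ for some $s\le\Delta$, with equality for some triple. Let $\Lambda$ be their maximum over $j$. The integral defining $\Gamma$ lies between $(1-e^{-2})P_{k|i}(\Lambda\ge2+\log\Gamma)$ and $P_{k|i}(\Lambda>\log\Gamma)$. For fixed $m$ and $\delta$, Theorem 3.6 therefore gives

$$\log N(\delta)=\Delta^2/2+O(1+\Delta).$$

A score satisfying $Z\perp Y\mid B$ dominates $(\nu_1,\dots,\nu_m)$. It obeys the same lower bound with $J_k$ replaced by the strictly larger matrix $\Sigma^{-1}$. As the means are scaled apart, balancing the inputs thus needs exponentially fewer examples than balancing the covariate.

## 5 Related Work

Balancing scores are due to Rosenbaum & Rubin (1983), and Imai & van Dyk (2004) extend them to general treatments. The closest earlier work is Lockwood & McCaffrey (2016), who give necessary and sufficient conditions for matching on functions of error-prone covariates. The ideas of using different functions for different groups and of adding noise appear there. Nguyen & Stuart (2020) show that matching on the posterior mean balances the mean of a latent covariate.

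In those two works, the outcome is conditionally independent of the measurement. In causal balancing, the measurement $X$ is itself the outcome, which explains the failure of the posterior mean in Section 4. The validity of posterior draws is an instance of the multiple imputation principle (Rubin, 1987). Xi et al. (2024) match across modalities under assumptions that make their propensity scores coincide, which resembles the equivalent case of Theorem 3.2.

Our order on experiments is that of Blackwell (1953). It is classically a lattice for two states, and the first part of Theorem 3.4 applies this fact. Bertschinger & Rauh (2014) show by a finite example that least upper bounds can fail to exist for three states. Theorem 3.4 decides their existence for every family covered by Assumption 3.3. Its form parallels the anti-lattice theorem of Kadison (1951) for self-adjoint operators, but our upper bounds need not be Gaussian, so a comparison of matrices does not suffice. Kolchinsky (2026) minimizes mutual information over Blackwell upper bounds for jointly Gaussian sources and target. A least upper bound must minimize all convex information measures at once.

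The strata of Algorithm 1 follow a randomized response law. Kairouz et al. (2015) use the corresponding two-state domination in differential privacy. The exponent $\Delta^2/2$ parallels the importance sampling threshold of Chatterjee & Diaconis (2018).

## 6 Conclusion

For an inferred covariate, balancing scores correspond to the common Blackwell upper bounds of the class-wise experiments. They must be randomized unless these experiments are equivalent. With three or more classes and under Assumption 3.3, there is no coarsest one unless a class dominates. Randomization also makes exact matching possible, with a sample size governed by the overlap visible in the inputs.

## A Proofs

A *likelihood vector* is a random vector whose coordinates are positive and have mean one. An experiment with overlap has the likelihood vector $(dQ_i/dQ_1)_{i=2}^m$ under $Q_1$, and every likelihood vector arises in this way. Let $L^k$ be the likelihood vector of $\mathcal P_k$. Operations and inequalities on vectors are coordinatewise.

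Write $L\preceq V$ for the convex order. A *test function* is a real-valued concave nondecreasing function $\phi$ with $\phi(0)=0$. For nonnegative integrable vectors, write $U\lhd L$ if $\mathbb E\phi(U)\le\mathbb E\phi(L)$ for all test functions. We use two standard results.

- **Blackwell (1953).** One experiment with overlap dominates another exactly when its likelihood vector is larger in the convex order. They are equivalent exactly when the vectors have the same law.
- **Strassen (1965); see Shaked & Shanthikumar (2007, Section 7.A).** $L\preceq V$ holds exactly when some coupling has $\mathbb E[V|L]=L$. Likewise, $U\lhd L$ holds exactly when some coupling has $\mathbb E[U|L]\le L$.

For equal means, $V\lhd L$ is therefore the same as $L\preceq V$. In dimension one, it suffices to use the test functions $\min(\cdot,c)$, $c>0$.

### A.1 Classification of Balancing Scores

#### A.1.1 Proof for Theorem 3.1

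For a balancing score, the kernel $D_k$ witnesses $\mathcal Q\succeq\mathcal P_k$.

Conversely, suppose $Q_iG_k=P_{k|i}$ for all $i,k$. The joint law $Q_k(db)G_k(dx|b)$ has $x$-marginal $P_{k|k}$. On class $k$, draw $B$ from its conditional law given $x$. Then $B$ has law $Q_k$ on that class, and $D_k=G_k$ holds $Q_k$-almost everywhere. By overlap it also holds $Q_i$-almost everywhere, so $Q_iD_k=P_{k|i}$.

Finally, $(X,Y,\tilde Z)$ has the law of $(X,Y,Z)$. The conditional law $\nu(\cdot|\beta)$ of $Z$ given $b(Z)=\beta$ and $Y$ does not depend on $Y$. Hence $D_k(\cdot|\beta)$ has density $\int p_\epsilon(x-\mathbf f(k,z))\,\nu(dz|\beta)$. Integrating against $Q_i$ gives $p_{k|i}$. ∎

#### A.1.2 Proof for Theorem 3.2

Let $B=b(X,Y)$. The law $D_k(\cdot|\beta)$ is concentrated on $\{x:b(x,k)=\beta\}$ for $Q_k$-almost every $\beta$, and hence for $Q_i$-almost every $\beta$. Thus $b(\cdot,k)$ maps $Q_iD_k$ back to $Q_i$, and $(Q_iD_k)_i$ is equivalent to $\mathcal Q$. If the score is balancing, every $\mathcal P_k$ is therefore equivalent to $\mathcal Q$.

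Whether or not it is balancing, this equivalence gives

$$\mathrm{TV}(P_{j|j},Q_kD_j)=\mathrm{TV}(Q_j,Q_k)=\mathrm{TV}(Q_jD_k,P_{k|k}).$$

Two triangle inequalities give the stated bound.

Conversely, suppose the $\mathcal P_k$ are equivalent. By Blackwell's theorem, the law of $r_k(X)$ under $P_{k|i}$ does not depend on $k$. It therefore equals the law $Q_i$ of $r_Y(X)$ given $Y=i$. The factorization $p_{k|i}=r_{k,i}\sum_jp_{k|j}$ shows that $r_k$ is sufficient for $\mathcal P_k$. So the conditional law of $X$ given $r_k(X)$ is $D_k$ under every $P_{k|i}$, and $Q_iD_k=P_{k|i}$. Since $\mathcal Q\preceq\mathcal P_k$, the score is coarsest by Theorem 3.1. ∎

### A.2 The Coarsest Score

A *join* of finitely many likelihood vectors $L^l$ is their least upper bound for $\preceq$ among likelihood vectors. By Theorem 3.1, a coarsest score exists exactly when a join exists. Put

$$h_l(c)=\mathbb E\min(L^l_1,c),\qquad h=\min_lh_l.$$

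The function $h$ is concave and nondecreasing, with $h(c)/c\to1$ at zero and $h(c)\to1$ at infinity. Its right derivative is therefore the survival function of a positive mean-one variable $T^*$ satisfying $\mathbb E\min(T^*,c)=h(c)$.

#### A.2.1 Three Lemmas

**Lemma A.1.** *Let $S$ be a join. If $U\ge0$ and $U\lhd L^l$ for all $l$, then $U\lhd S$. In particular, $\mathbb E\min(S_1,c)=h(c)$ for all $c>0$.*

*Proof.* Glue the couplings along $U$, so that $\mathbb E[U|L^l]\le L^l$ for all $l$ on one probability space. For $0<\varepsilon<1$, define

$$U_\varepsilon=(1-\varepsilon)U+\varepsilon\min_lL^l,\qquad R^l=L^l-(1-\varepsilon)\mathbb E[U_\varepsilon|L^l].$$

Then $U_\varepsilon>0$, and $R^l\ge\varepsilon L^l$ is a function of $L^l$ whose mean $\gamma$ does not depend on $l$.

With probability $1-\varepsilon$, use this joint law and set $V=U_\varepsilon$. Otherwise, draw the $L^l$ independently and set $V=\varepsilon^{-1}\gamma\prod_l(R^l/\gamma)$. Each $L^l$ has the same law in both branches, so

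$$\mathbb E[V|L^l]=(1-\varepsilon)\mathbb E[U_\varepsilon|L^l]+R^l=L^l.$$

Thus $V$ is a likelihood vector above every $L^l$, and $S\preceq V$. For every test function,

$$\mathbb E\phi(S)\ge\mathbb E\phi(V)\ge(1-\varepsilon)\,\mathbb E\phi((1-\varepsilon)U)\ge(1-\varepsilon)^2\,\mathbb E\phi(U).$$

Letting $\varepsilon\to0$ proves the first claim. The choice $U=(T^*,0,\dots,0)$ gives $\mathbb E\min(S_1,c)\ge h(c)$. The reverse inequality follows from $S\succeq L^l$. ∎

**Lemma A.2.** *Let $U,V\ge0$ be integrable scalars with $\mathbb E[U|V]\le V$. Suppose $\mathbb E\min(U,c)=\mathbb E\min(V,c)$ on an open set $O\subset(0,\infty)$. Then, almost surely, $U=V$ whenever either lies in $O$.*

*Proof.* For a bounded open interval $I\subset O$, put $\chi(t)=\int_I\min(t,c)\,dc$. This function is concave and nondecreasing, and $\chi'$ is continuous and strictly decreasing on $I$. Since $\mathbb E\chi(U)=\mathbb E\chi(V)$, the nonnegative variable

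$$\chi(V)+\chi'(V)(U-V)-\chi(U)$$

has expectation at most zero, so it vanishes. Hence $\chi'$ is constant between $U$ and $V$, which forces $U=V$ if either lies in $I$. Countably many such intervals cover $O$. ∎

The next lemma is the main step. Wherever a class is strictly less informative about one pair of labels, it can be ignored in all other coordinates as well.

**Lemma A.3.** *Let $S=(S_1,S')$ be a join, $O\subset(0,\infty)$ an open set, and $K$ a set of indices with $h_l>h$ on $O$ for all $l\notin K$. Let $(T,W)$ be a likelihood vector with $(T,W)\succeq L^k$ for all $k\in K$. Suppose the scalar $T$ is atomless and $\mathbb E\min(T,c)=h(c)$ on $O$. Then*

$$\mathbb E[\psi(T,W);\,T\in O]\le\mathbb E[\psi(S_1,S');\,S_1\in O]$$

*for every measurable $\psi(t,w)\ge0$ that is continuous, concave and nondecreasing in $w\ge0$.*

*Proof.* **Step I.** We discard everything outside a small window. Fix $M>0$, $c\in O$, and an interval $I=(\alpha,\beta)\ni c$ whose closure lies in $O$. Define $U$ as follows.

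- If $T\in I$, set $U=(T,\min(W,M))$.
- If $T\ge\beta$, set $U=(\beta,0)$.
- If $T\le\alpha$, set $U=(\alpha,0)$ with probability $T/\alpha$, and $U=0$ otherwise.

Then $\mathbb E[U|T,W]\le(T,W)$, so $U\lhd L^k$ for $k\in K$. Also, $\mathbb E\min(U_1,t)=h(t)$ for $t\in I$.

**Step II.** We show that $U\lhd L^l$ for $l\notin K$ when $I$ is small. Let $E_1=\{U_1\in\{\alpha,\beta\}\}$ and $E_2=\{U_1\in I\}$. Define

$$\xi_1=\min\Big(1,\frac{L_1^l}\beta\Big),\qquad\xi_2=\min\Big(1,\frac{\min_iL_i^l}{\max(\beta,M)}\Big),\qquad\theta_j=\frac{\mathbb P(E_j)}{\mathbb E\xi_j}.$$

We have $\mathbb P(E_1)\le h(\alpha)/\alpha$ and $\mathbb E\xi_1=h_l(\beta)/\beta$. As $I$ shrinks to $c$, this gives $\limsup\theta_1\le h(c)/h_l(c)<1$. Also $\theta_2\to0$, because $T$ is atomless and $L^l>0$. Choose $I$ so that $\theta_1+\theta_2\le1$ for every $l\notin K$.

Given $L^l$, draw from the law of $U$ conditioned on $E_j$ with probability $\theta_j\xi_j$ for $j=1,2$, and return $0$ otherwise. The result has the law of $U$. Its conditional mean is at most $(\theta_1+\theta_2)L^l\le L^l$, so $U\lhd L^l$.

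**Step III.** By Lemma A.1, some coupling satisfies $\mathbb E[U|S]\le S$. By Lemma A.2, $U_1=S_1$ whenever either lies in $I$. For Borel $J\subset I$, conditional Jensen's inequality gives

$$\mathbb E[\psi(T,\min(W,M));T\in J]=\mathbb E[\psi(U);S_1\in J]\le\mathbb E[\psi(S);S_1\in J].$$

Partition $O$ into countably many such sets $J$, sum, and let $M\to\infty$. ∎

#### A.2.2 Proof for Theorem 3.4

**Two classes.** A scalar likelihood vector $V$ is above every $L^l$ exactly when $\mathbb E\min(V,c)\le h(c)$ for all $c$. This is the condition $V\succeq T^*$, so $T^*$ is the join.

For any $m$, a dominating $L^k$ is a join. It remains to show that, under Assumption 3.3, any join $S$ has the law of some $L^k$.

**Linear Gaussian model.** Here each $\log L^l$ is a possibly degenerate Gaussian vector. We prove the claim for every finite family of such lognormal likelihood vectors, by induction on the dimension.

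Let $\sigma^2$ be the largest variance of $\log L_1^l$, and let $K$ be the set of indices attaining it. Let $T$ be mean-one lognormal with log-variance $\sigma^2$. For $l\notin K$, the variable $T$ has the law of $L_1^l$ times an independent nondegenerate mean-one lognormal variable. Strict Jensen's inequality gives $h_l(c)>\mathbb E\min(T,c)=h(c)$ for all $c>0$. By Lemma A.1, $S_1$ has the law of $T$. This settles dimension one.

In higher dimension, a prime denotes removal of the first coordinate. For $k\in K$, take a coupling with $\mathbb E[S|L^k]=L^k$. The first coordinates have the same finite second moment, so $S_1=L_1^k$. Consequently

$$g(t):=\mathbb E[S'|S_1=t]=\mathbb E[(L^k)'|L_1^k=t]>0$$

does not depend on $k\in K$. By Gaussian regression, $\bar L^k=(L^k)'/g(L_1^k)$ is a lognormal likelihood vector independent of $L_1^k$. The vector $\bar S=S'/g(S_1)$ satisfies $\mathbb E[\bar S|L^k]=\bar L^k$, so it is an upper bound of $\{\bar L^k\}_{k\in K}$.

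Let $V$ be any likelihood vector above this family, taken independent of $T$. Then $(T,g(T)V)\succeq L^k$ for all $k\in K$.

- If $\sigma>0$, apply Lemma A.3 with $O=(0,\infty)$ and $\psi(t,w)=\phi(w/g(t))$ for each test function $\phi$. It gives $V\lhd\bar S$, that is, $\bar S\preceq V$.
- If $\sigma=0$, then $K$ contains every index, $T=1$ and $g(T)=1$. So $S\preceq(1,V)$, and again $\bar S\preceq V$.

Thus $\bar S$ is a join of $\{\bar L^k\}_{k\in K}$. By induction, it has the law of some $\bar L^k$. In the coupling for this $k$, equal second moments force $\bar S=\bar L^k$. Hence $S=L^k$.

**General position. Step I.** Let $O_k$ be the open set on which $k$ is the unique minimizer of $h_k=h_k^{12}$. Take a coupling with $\mathbb E[S|L^k]=L^k$. By Lemma A.2, $S_1=L_1^k$ whenever either lies in $O_k$.

Apply Lemma A.3 with $K=\{k\}$, $(T,W)=L^k$ and $\psi(t,w)=\sum_i(1-e^{-w_i})$. It gives

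$$\mathbb E[\psi(L^k);L_1^k\in O_k]\le\mathbb E[\psi(S);L_1^k\in O_k].$$

Since $\psi$ is strictly concave in $w$, conditional Jensen's inequality forces $S=L^k$ on this event. So the laws of $S$ and $L^k$ agree on $\{s:s_1\in O_k\}$.

**Step II.** The set $I=\{c:h(c)<\min(1,c)\}$ is the union of the intervals $(\operatorname{ess\,inf}L_1^l,\operatorname{ess\,sup}L_1^l)$. Each contains $1$, so $I$ is an interval $(\alpha,\beta)$. It consists of the sets $O_k$ and the crossings.

By condition (1), every $h_l$ is continuously differentiable, with slope $1$ on $(0,\alpha]$ and slope $0$ on $[\beta,\infty)$. Lemma A.1 gives $\mathbb P(S_1>c)=h'(c+)$ and $\mathbb P(S_1\ge c)=h'(c-)$. Therefore $S_1\in I$ almost surely.

By Step I, outside the event that $S_1$ is a crossing of $(1,2)$, the law of $S$ is absolutely continuous with respect to the sum of the laws of the $L^k$. The same statement holds for $S_2$ and the pair $(1,3)$, and for $S_2/S_1$ and the pair $(2,3)$. Indeed, changing the reference label preserves the Blackwell order and, by overlap, the null sets.

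**Step III.** Suppose $c$ is a crossing of $(1,2)$. By condition (2), $h'(c-)>h'(c+)$, so $\mathbb P(S_1=c)>0$. No $L^k$ gives positive mass to $\{s_1=c\}$. By Step II, almost surely on $\{S_1=c\}$, the ratio $S_2/S_1$ is a crossing of $(2,3)$ and $S_2=c\,(S_2/S_1)$ is a crossing of $(1,3)$. This contradicts condition (3).

The interval $I$ is therefore the disjoint union of the open sets $O_k$, so it equals one of them. By Step I, $S$ has the law of that $L^k$. ∎

### A.3 Exact Mini-batch Matching

#### A.3.1 Proof for Theorem 3.5

Applying $D_k$ to $Q_i\ge\eta\sum_jQ_j$ gives $p_{k|i}\ge\eta\sum_jp_{k|j}$, so $\eta\le\eta^*$. A finite-valued inferred score has positive overlap level, which forces $\eta^*>0$ if the score is balancing.

For the construction, put

$$Q_i(b)=\eta+(1-m\eta)\mathbf 1\{b=i\},\qquad g_k(x|b)=\frac{p_{k|b}(x)-\eta\sum_jp_{k|j}(x)}{1-m\eta}.\tag{1}$$

Each $g_k(\cdot|b)$ is a probability density, and $\sum_bg_k(\cdot|b)=\sum_jp_{k|j}$. Hence $\sum_bQ_i(b)g_k(\cdot|b)=p_{k|i}$. The score constructed in Theorem 3.1 draws $b$ with probability $Q_y(b)g_y(x|b)/p_{y|y}(x)$, which is the probability in Algorithm 1. Since $\sum_jQ_j(b)=1$, its overlap level is $\eta$. ∎

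#### A.3.2 Proof for Theorem 3.6

**Step I.** We prove the lower bound. An anchor whose score is not an atom is almost surely unmatched. An atom $b$ contributes at least

$$Q_i(b)\big(1-\min_{j\ne i}Q_j(b)\big)^N\ \ge\ \big(Q_i(b)-N\min_jQ_j(b)\big)_+$$

to the failure probability for label $i$. That probability is therefore at least $\int(dQ_i-N\min_jdQ_j)_+$. The integrand is convex and positively homogeneous, so applying $D_k$ cannot increase the integral. Thus $\int(p_{k|i}-N\min_jp_{k|j})_+\le\delta$ for all $i,k$, and $N\ge\Gamma(\delta)$.

**Step II.** We prove the upper bound. Put $\Gamma=\Gamma(\delta/2)$ and $v_{k|i}=\min(p_{k|i},\Gamma\min_jp_{k|j})$. These functions have mass between $1-\delta/2\ge3/4$ and $1$, and satisfy $v_{k|j}\le\Gamma v_{k|i}$. Their normalizations $\tilde v_{k|i}$ therefore satisfy

$$\tilde v_{k|i}\ge\eta\sum_j\tilde v_{k|j},\qquad\eta=\frac3{4m\Gamma}.$$

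With $\lambda=1-3\delta/4$, we can write $p_{k|i}=\lambda\tilde v_{k|i}+(1-\lambda)u_{k|i}$, where each $u_{k|i}$ is a strictly positive density.

Define $Q_i$ on the disjoint union of $[m]$ and the space of $m$-tuples of inputs. With probability $\lambda$, draw from the stratum law in (1). Otherwise, draw from $\bigotimes_ku_{k|i}$. This experiment has overlap. It dominates $\mathcal P_k$: use (1) with $\tilde v$ in place of $p$ on the first part, and take the $k$-th coordinate on the second.

Theorem 3.1 supplies a balancing score with this experiment. Every stratum has probability at least $\lambda\eta\ge1/(3m\Gamma)$ in every class. The failure probability is at most $3\delta/4+me^{-N/(3m\Gamma)}$, which is at most $\delta$ for the stated $N$.

**Step III.** We construct the example. Let $\nu_i$ have density $1+\frac12\operatorname{sign}z_i$ relative to $\mathcal N(0,I_m)$. Let $\mathbf f(k,z)=(z,k)$ and $\epsilon\sim\mathcal N(0,I_{m+1})$. Write $P_k^0$ for the law of a class-$k$ input when $Z\sim\mathcal N(0,I_m)$. Then

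$$\frac{dP_{k|i}}{dP_k^0}=1+G_i,\qquad G_i=\Phi(x_i/\sqrt2)-\tfrac12,$$

where $\Phi$ is the standard normal distribution function. Under $P_k^0$, the $G_i$ are independent and uniform on $[-\frac12,\frac12]$. In particular, $\Gamma(\delta)\le3$ for all $\delta$.

Suppose a balancing score attains $\delta=1/72$ with $N$ examples per class. Define $\tau$ by $(1-\tau)^N=m^{-1/2}$. Call a value $b$ *heavy* if $Q_j(\{b\})\ge\tau$ for at least $m/2$ labels $j$. There are at most $2/\tau$ heavy values. At any other value, an anchor is fully matched with probability at most $(1-m^{-1/2})^{m/2-1}\le1/2$. So each $Q_i$ gives mass at most $2\delta$ to the values that are not heavy.

Let $F\subset L^2(P_1^0)$ be spanned by the constant $1$ and the densities $dD_1(\cdot|b)/dP_1^0$ for heavy $b$. These densities exist and are bounded because $Q_j(b)D_1(\cdot|b)\le P_{1|j}$. Splitting $P_{1|i}=Q_iD_1$ into heavy and other values gives

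$$1+G_i=f_i+e_i,\qquad f_i\in F,\qquad0\le e_i\le\tfrac32,\qquad\int e_i\,dP_1^0\le2\delta.$$

Hence $\|e_i\|^2\le3\delta$. The $m$ orthonormal functions $\sqrt{12}\,G_i$ each have squared distance at most $36\delta=1/2$ from $F$. Their squared projections onto $F$ sum to at most $\dim F$, so $m/2\le1+2/\tau$. Thus $\tau\le4/(m-2)$, and

$$\frac{\log m}{2N}=-\log(1-\tau)\le\frac\tau{1-\tau}\le\frac4{m-6}.$$

This gives $N\ge\frac18(m-6)\log m$. ∎

## B Discussions and Limitations

Our results assume that the generative model is known. We do not analyze errors in the learned encoder, and we report no benchmark experiments. Outside Assumption 3.3, we do not decide whether a coarsest score exists for $m\ge3$.

Definition 2.2 requires the oracle's output for every pair of labels. For two classes, this is the same as requiring the correct mini-batch law at one set of class proportions. For more classes, errors from different anchor labels could cancel at particular proportions. Our impossibility results do not exclude such cancellations, or balancing toward a different marginal of $Z$.

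The bias in Theorem 3.2 is measured in total variation. A deterministic score that uses low-order digits of $X$ as a random seed may be accurate in a weaker metric. Finally, Algorithm 1 gives each match the correct law, but the anchor and its match need not have similar covariates. Losses that compare the two examples directly would need a stronger notion of balance.
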